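\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Finite-Blocklength Limits of Integrated Sensing and Communication over Discrete Channels with Echo Feedback and an Active Sensing Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mono-static integrated sensing and communication (ISAC), the echo used for state estimation is also a noisy feedback signal. The capacity-distortion function of the point-to-point memoryless model is known, and it is the same whether or not the encoder uses this feedback. In this paper, the capacity-distortion theorem is sharpened to a finite-blocklength expansion that shows what the echo is worth. The model has finite alphabets, correlated sensing and channel states, imperfect channel state information at the receiver, and a constraint on the expected distortion. For operating points in the interior of the range where this constraint is active, the back-off from the first-order term at blocklength $n$ and average error probability $\epsilon$ is shown to be $\sqrt{nV\log\max\{n,\epsilon^{-2}\}}$ nats up to $o(\sqrt{n\log(n/\epsilon)})$. Here $\epsilon$ is fixed or vanishes subexponentially, and $V$ is the variance of the information density conditioned on both the input and the echo. Under explicit regularity conditions, the logarithm of the largest code size is determined to within $O(\log(n/\epsilon))$. Two examples show that the echo can reduce the dispersion or remove it.
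\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, capacity-distortion tradeoff, finite blocklength, noisy feedback, channel dispersion.
\end{IEEEkeywords}

\section{Introduction}

A vehicle that performs integrated sensing and communication (ISAC) sends one waveform both to deliver a message and to probe its surroundings. Safety messages are short and must be reliable, so the largest rate at a given blocklength and error probability matters as much as its limit. Since the transmitter hears the echo while it is still transmitting, it may also adapt the rest of the waveform.

The first-order limit is well understood. Kobayashi, Caire and Kramer \cite{kck} found the capacity-distortion function when the sensing state equals the channel state and the channel state information at the receiver (CSIR) is perfect. Liu, Li, Liu, Lu and Han \cite{liu} allowed a sensing state $S_T$ and a CSIR $S_R$ that are only correlated with the channel state. They proved that $C(D)=\max I(X;Y|S_R)$, where the maximum is over the inputs with expected distortion at most $D$. Related and more general models are treated in \cite{akwc,chen}. In \cite{kck,liu}, an encoder that ignores the echo is optimal.

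Less is known beyond the first order. Ahmadipour, Wigger and Shamai \cite{aws} proved a strong converse for open-loop encoders under an excess-distortion criterion. The closest work is that of Nikbakht, Wigger, Shamai and Poor \cite{nwsp}, who consider closed-loop encoders, average error probability and expected distortion. Their achievability bound uses open-loop codes and has a back-off of order $\sqrt n$ from $nC(D)$. They also state a matching converse, but Remark~\ref{rem:nwsp} shows that it does not hold when the sensing constraint is active.

The expected distortion acts as an expected input cost, so results on cost constraints are also relevant. For the Gaussian channel with expected power $P$ and no feedback, Yang, Caire, Durisi and Polyanskiy \cite{ycdp} showed that the first-order term is the capacity at power $P/(1-\epsilon)$ and that the back-off is of order $\sqrt{n\log n}$. With noiseless feedback, Truong, Fong and Tan \cite{tft} removed this back-off, leaving a gap of order $\sqrt{n\log n}$ to their converse. For discrete channels, noiseless feedback removes the dispersion of variable-length codes \cite{ppv11}. It can improve the second-order rate of fixed-length codes \cite{wsa}, in particular when the cost may fluctuate \cite{mw1,mw2}. These results do not cover an echo, which can reveal an arbitrary noisy part of what the receiver observes.

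In this paper, we determine the second-order term for the model of \cite{liu}, with its error and distortion criteria, for every finite-alphabet echo channel. The operating point is assumed to lie in the interior of the range where the sensing constraint is active. The information density splits into a part that can be computed from the echo and a part that cannot. The transmitter can cancel the first part by trading sensing accuracy for rate as the block proceeds, and we prove that no code can cancel the second. The dispersion is therefore a conditional variance given the input and the echo. At regular operating points, our upper and lower bounds differ by $O(\log(n/\epsilon))$. The optimal input distribution need not be unique.

\section{System Model}\label{sec:model}

We use the model of \cite{liu}. All alphabets are finite and logarithms are natural. The triples $(S_i,S_{T,i},S_{R,i})$ of channel state, sensing state and CSIR are i.i.d. and independent of the message. Given the input $X_i$ and the state $S_i$, the output $Y_i$ and the echo $Z_i$ are drawn from $P_{YZ|XS}$, independently of the other state variables and of the past. A distortion function $d:\mathcal S_T\times\hat{\mathcal S}_T\to[0,\infty)$ is given.

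An $(n,M,\epsilon,D)$ code consists of
\begin{enumerate}
\item a message $W$, uniform on $[1:M]$;
\item an encoder $X_i=f_i(W,Z^{i-1})$, $i\in[1:n]$;
\item a decoder $\hat W(Y^n,S_R^n)$ with $\Pr[\hat W\ne W]\le\epsilon$;
\item an estimator $\hat S_T^n(X^n,Z^n)$ with
\[
\frac1n\sum_{i=1}^n\E[d(S_{T,i},\hat S_{T,i})]\le D .
\]
\end{enumerate}
Let $M^*(n,\epsilon,D)$ be the largest $M$ for which such a code exists.

Write $U=(Y,S_R)$ for the receiver's observation, $p(u,z|x)$ for the law of $(U,Z)$ given $X=x$, and $p_x$ for its $U$-marginal. Values of $u$ that no input can produce are discarded. For an input distribution $P$, let $p_P=\sum_xP(x)p_x$ and $\ip Pg=\sum_xP(x)g(x)$. Let $I(P)=I(X;U)=I(X;Y|S_R)$. The sensing cost of an input is
\[
c(x)=\sum_zP_{Z|X}(z|x)\min_{\hat s}\E[d(S_T,\hat s)|X=x,Z=z],
\]
and the capacity-distortion function of \cite[Theorem 1]{liu} is
\begin{equation}\label{eq:CD}
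C(D)=\max\{I(P):\ip Pc\le D\}.
\end{equation}
Let $D_{\min}=\min_xc(x)$, and let $D_{\max}$ be the least $D$ with $C(D)=C(\infty)$. We assume $D_{\min}<D_{\max}$, since otherwise there is no tradeoff. \emph{We seek the expansion of $\log M^*(n,\epsilon,D)$ for operating points in $(D_{\min},D_{\max})$.}

\section{Optimal Rate-Distortion-Error Tradeoff}\label{sec:main}

We first state the main result and three lemmas. The converse is then proved, and the achievability scheme is described.

Fix $\Delta\in(D_{\min},D_{\max})$. Let $\Pi(\Delta)$ be the set of maximizers in \eqref{eq:CD} at $D=\Delta$. They share one output distribution $p_*$ (Lemma~\ref{lem:C}). Define
\begin{align*}
\imath(x,u)&=\log\frac{p_x(u)}{p_*(u)},\\
v(x,z)&=\Var[\imath(x,U)\,|\,X=x,Z=z],
\end{align*}
and $\bar v(x)=\E[v(x,Z)|X=x]$. The \emph{echo-conditioned dispersion} is
\begin{equation}\label{eq:V}
V(\Delta)=\min_{P\in\Pi(\Delta)}\ip P{\bar v}.
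\end{equation}
Let $\lambda$ be the right derivative of $C$ at $\Delta$, and let $\Lambda=\lambda(\Delta-D_{\min})$. With $Q$ the standard Gaussian tail function, put
\begin{equation}\label{eq:Psi}
\begin{aligned}
\psi(\delta)&=\sqrt{nV(\Delta)}\,Q^{-1}(\delta)+n\Lambda\delta,\\
\Psi&=\inf\{\psi(\delta):0<\delta\le\min\{\epsilon,1/2\}\}.
\end{aligned}
\end{equation}
A closed form for $\Psi$ is given in Proposition~\ref{prop:Psi}.

A compact interval $\cJ\subset(D_{\min},D_{\max})$, possibly a single point, is called \emph{regular} if
\begin{enumerate}
\item[(R1)] it contains none of the values $c(x)$;
\item[(R2)] $C$ is not affine on $[D_{\min},\min\cJ]$;
\item[(R3)] $V$ is everywhere positive or everywhere zero on $\cJ$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Fix $\epsilon_0<1$ and a compact interval $\cJ\subset(D_{\min},D_{\max})$. Let $n\ge4$ and $e^{-n}\le\epsilon\le\epsilon_0$, and let $D$ be such that the operating point
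\begin{equation}\label{eq:Delta}
\Delta=D_{\min}+\frac{D-D_{\min}}{1-\epsilon}
\end{equation}
lies in $\cJ$. Put $L=\log(n/\epsilon)$.
\begin{enumerate}
\item[(a)] With no further assumption,
\begin{align}
\log M^*(n,\epsilon,D)={}&nC(\Delta)\notag\\
&-\sqrt{nV(\Delta)\log\max\{n,\epsilon^{-2}\}}\notag\\
&+O\big(\sqrt n+n^{1/3}L^{2/3}\big).\label{eq:a}
\end{align}
\item[(b)] If $\cJ$ is regular, then
\begin{equation}\label{eq:b}
\log M^*(n,\epsilon,D)=nC(\Delta)-\Psi+O(L).
\end{equation}
\end{enumerate}
The implied constants depend only on the model, $\cJ$ and $\epsilon_0$.
\end{theorem}

\begin{remark}\label{rem:cases}
Theorem~\ref{thm:main} has the following special cases.
\begin{enumerate}
\item Let $D\in(D_{\min},D_{\max})$, and let $\epsilon=\epsilon_n\to0$ with $\log(1/\epsilon)=o(n)$. Then $\frac1n\log M^*\to C(D)$, which recovers \cite[Theorem 1]{liu} on this range. If also $\epsilon\le n^{-1/2}$, then $\Delta-D=O(n^{-1/2})$, and the continuity of $V$ gives
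\[
\frac{nC(D)-\log M^*}{\sqrt{2n\log(1/\epsilon)}}\to\sqrt{V(D)} .
\]
\item For fixed $\epsilon$ and $\Delta\in(D_{\min},D_{\max})$,
\[
\log M^*=nC(\Delta)-\sqrt{nV(\Delta)\log n}+O(\sqrt n).
\]
Here one may take $\cJ=\{\Delta\}$, so that (R3) is automatic. If the $p_x$ are linearly independent, then $I$ is strictly concave and (R2) holds. In that case \eqref{eq:b} gives $\log M^*$ to within $O(\log n)$ for all but at most $|\mathcal X|$ values of $\Delta$.
\item If $D$ is interior to a regular interval and $\epsilon=e^{-nE}$ with $0<E\le1$, then every limit point of $\frac1n\log M^*$ is $C(D)-\sqrt{2V(D)E}+O(E)$.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:ol}
The proof uses the sensing task only through $c$. Keeping $c$ and replacing the echo seen by the encoder with a constant, we obtain Theorem~\ref{thm:main} for open-loop encoders, with $V$ replaced throughout by
\[
V_{\rm ol}(\Delta)=\min_{P\in\Pi(\Delta)}\sum_xP(x)\Var[\imath(x,U)|X=x].
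\]
By the law of total variance, $V\le V_{\rm ol}$. If the optimal input is unique, the inequality is strict unless $\E[\imath|X,Z]=\E[\imath|X]$ almost surely.
\end{remark}

\begin{remark}\label{rem:nwsp}
For $S_T=S$ and no CSIR, \cite[Proposition 1]{nwsp} states an expansion at fixed $\epsilon$ whose leading term is $C(D)$. For $\Delta\in(D_{\min},D_{\max})$, the leading term under the criteria of that paper is instead $C(\Delta)>C(D)$. The reason is the same as in \cite{ycdp,tft}: a fraction of almost $\epsilon$ of the messages can be given up and sent with the cheapest input. The achievability bound of \cite{nwsp} is not affected.
\end{remark}

Below, $K$ and $\kappa$ denote positive constants that depend only on the model, $\cJ$ and $\epsilon_0$. They may change from line to line unless they carry a subscript. Relative entropy is denoted by $\KL$. For a given $\Delta$, define
\begin{align*}
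\ell(x)&=C(\Delta)+\lambda(c(x)-\Delta)-\KL(p_x\|p_*),\\
\rho(P)&=\ip P\ell+\tfrac14\|p_P-p_*\|_1^2 .
\end{align*}
The following lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:C}
The following hold for all $\Delta\in\cJ$.
\begin{enumerate}
\item $C(\Delta)$, $\lambda$ and $\Lambda$ lie in $[\kappa,K]$. All $P\in\Pi(\Delta)$ have $\ip Pc=\Delta$ and the same output distribution $p_*$, and $\min_up_*(u)\ge\kappa$. Also $\ell\ge0$, with equality on the support of every $P\in\Pi(\Delta)$.
\item $V$ is continuous, and every input distribution $P$ satisfies
\[
\ip P{\bar v}\ge V(\Delta)-K\sqrt{\rho(P)}-K|\ip Pc-\Delta| .
\]
\item Under (R2), there is $\kappa_1>0$ such that $\ip Pc\le D_{\min}+\kappa_1$ implies $\rho(P)\ge\kappa_1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:est}
For any encoder, the pairs $(U_i,S_{T,i})$ are conditionally independent given $(W,Z^n)$, with laws $P_{US_T|XZ}(\cdot|X_i,Z_i)$. The least expected distortion of an estimator is $\frac1n\sum_i\E[c(X_i)]$.
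\end{lemma}

\begin{lemma}\label{lem:tail}
Let $B$ be a finite sum of independent zero-mean random variables, each of absolute value at most $b$, where $b>0$. Let $\hat\sigma^2=\Var[B]$. There is an absolute constant $K$ such that, for every real $\tau$ and $t=Kb(1+\tau^2)$,
\[
\Pr[B\le-\hat\sigma\tau-t]<Q(\tau)<\Pr[B<-\hat\sigma\tau+t].
\]
\end{lemma}

We make some conventions for both halves of the proof. Subtracting $D_{\min}$ from $c$, $D$ and $\Delta$, we assume $D_{\min}=0$. Then $D=(1-\epsilon)\Delta$ and $\Lambda=\lambda\Delta$. We write $C=C(\Delta)$, $V=V(\Delta)$, $\sigma=\sqrt{nV}$, $T=\sum_ic(X_i)$ and
\[
\cR=\begin{cases}\sqrt n+n^{1/3}L^{2/3}&\text{in part (a)},\\ L&\text{in part (b)}.\end{cases}
\]
By Lemma~\ref{lem:est}, the sensing constraint is $\E[T]\le nD$. Proposition~\ref{prop:Psi}, whose proof uses only calculus, gives $0\le\Psi\le K\sqrt{nL}$ and reduces both parts of the theorem to
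\begin{equation}\label{eq:goal}
|\log M^*-nC+\Psi|\le K\cR .
\end{equation}

We always have $1\le M^*\le|\mathcal U|^n/(1-\epsilon_0)$. Hence \eqref{eq:goal} is trivial when $L>\kappa_0n$, for any fixed $\kappa_0>0$. We therefore assume $L\le\kappa_0n$, where the small constant $\kappa_0$ is chosen last. Then $n$ is large, $L\le\cR$, and $\cR/\sqrt{nL}$ is as small as we need.

\subsection{Converse}

Fix an $(n,M,\epsilon,D)$ code and put
\[
\eta=\min\{\log M-nC+\Psi,\ \sqrt{nL}\}.
\]
It suffices to prove $\eta\le K\cR$, because $K\cR<\sqrt{nL}$. We may assume $\eta\ge0$.

Let $a(x,z)=\E[\imath(x,U)|X=x,Z=z]$ and define
\begin{align*}
\alpha_i&=a(X_i,Z_i)-\KL(p_{X_i}\|p_*),\qquad A=\sum_i\alpha_i,\\
B&=\sum_i\big(\imath(X_i,U_i)-a(X_i,Z_i)\big).
\end{align*}
The $\alpha_i$ are bounded martingale differences with respect to $(W,Z^i)$. Given $(W,Z^n)$, Lemma~\ref{lem:est} shows that $B$ is a sum of independent bounded zero-mean terms, with variance $\hat\sigma^2=\sum_iv(X_i,Z_i)$. By the definition of $\ell$,
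\begin{equation}\label{eq:decomp}
\sum_i\imath(X_i,U_i)=nC+\lambda(T-n\Delta)-\sum_i\ell(X_i)+A+B .
\end{equation}
Let $\hat P_t$ and $\hat p_t$ be the types of $X^t$ and $U^t$, and let $\Gamma=\max_{t\le n}t\rho(\hat P_t)$.

\emph{Step 1: Change of measure.}
This step adapts the meta-converse \cite{ppv10}, with a polynomial family of output distributions as in \cite{hayashi}. For a product distribution $r=r_1\times\dots\times r_n$ on $\mathcal U^n$, run the code over the auxiliary channel $r_i(u)p(z|x,u)$. Here $p(z|x,u)$ is chosen arbitrarily when $p_x(u)=0$. In that system $U^n$ has law $r$ and is independent of $W$, so decoding is correct with probability $1/M$. The factors $p(z|x,u)$ cancel in the likelihood ratio. Hence, for the true channel and every $\gamma$,
\[
\Pr\Big[\hat W=W,\ \prod_ip_{X_i}(U_i)\le Me^{-\gamma}r(U^n)\Big]\le e^{-\gamma}.
\]

Apply this with $\gamma=KL$ to every $r$ whose first $t$ factors equal one $t$-type and whose other factors equal $p_*$, for $t\le n$. There are at most $n(n+1)^{|\mathcal U|}$ such $r$. Outside an event of probability $e^{-L}/2$, correct decoding therefore implies
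\begin{equation}\label{eq:meta}
\sum_i\imath(X_i,U_i)-t\,\KL(\hat p_t\|p_*)\ge\log M-KL
\end{equation}
for all $t\le n$.

By Azuma's inequality, $t\|\hat p_t-p_{\hat P_t}\|_1^2\le KL$ for all $t\le n$, outside another event of probability $e^{-L}/2$. Pinsker's inequality and $\ell\ge0$ then give
\[
\sum_i\ell(X_i)+t\,\KL(\hat p_t\|p_*)\ge t\rho(\hat P_t)-KL .
\]
Combine this with \eqref{eq:decomp} and \eqref{eq:meta}. Outside an event of probability $e^{-L}$, correct decoding implies $B\ge-G$, where
\[
G=\lambda(T-n\Delta)+A-\Gamma+\Psi-\eta+KL
\]
is a function of $(W,Z^n)$. Consequently,
\begin{equation}\label{eq:q}
q\triangleq\Pr[B<-G\,|\,W,Z^n]\quad\text{satisfies}\quad\E[q]\le\epsilon+e^{-L}.
\end{equation}

\emph{Step 2: The part seen through the echo.}
Although $\E[A]=0$, an encoder might gain by giving up those transmissions in which $A$ turns out to be negative. To control this, we use a martingale transform $\tilde A=\sum_i\chi_i\alpha_i$.

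In part (a), let $\chi_i=1$ for all $i$. In part (b), let $\chi_i=1$ if $i\ge2$ and $\ip{\hat P_{i-1}}c>\kappa_1$, and let $\chi_i=0$ otherwise. In both parts $\chi_i$ is predictable, so $\E[\tilde A]=0$.

By Azuma's inequality, there is an event $\mathcal G$, determined by $(W,Z^n)$ and of probability at least $1-e^{-L}$, on which
\begin{gather}
\Big|\sum_{i\le t}\chi_i\alpha_i\Big|+\Big|\sum_{i\le t}(1-\chi_i)\alpha_i\Big|\le K\sqrt{tL},\quad t\le n,\label{eq:az1}\\
|\hat\sigma^2-n\ip{\hat P_n}{\bar v}|\le K\sqrt{nL}.\label{eq:az2}
\end{gather}
In part (b), $\chi_i=1$ implies $i\le1+T/\kappa_1$. By Lemma~\ref{lem:C}.3, $\chi_i=0$ implies $i\le1+\Gamma/\kappa_1$. Apply \eqref{eq:az1} at the last index of each kind, and use the inequality of arithmetic and geometric means. On $\mathcal G$ this gives
\begin{equation}\label{eq:Atilde}
|\tilde A|\le\lambda T+KL+\Omega,\qquad|A-\tilde A|\le\Gamma/2+KL,
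\end{equation}
with $\Omega=0$. In part (a), \eqref{eq:Atilde} holds trivially with $\Omega=|A|$, and $\E|A|\le K\sqrt n$. Thus $\E[\Omega]\le K\cR$ in both parts.

\emph{Step 3: A Lagrangian.}
The function $\psi$ is convex on $(0,1/2]$. Let $\nu=\max\{0,-\psi'(\epsilon)\}$ if $\epsilon<1/2$, and let $\nu=0$ otherwise. Convexity gives
\begin{equation}\label{eq:dual}
\psi(\delta)+\nu(\delta-\epsilon)\ge\Psi,\qquad0<\delta\le1/2 .
\end{equation}
Since $-Q'\ge\kappa Q$ on $[0,\infty)$, we have $\nu\le K\sqrt n/\epsilon$. Hence $(n+\nu)e^{-L}\le K$. Define
\[
F=\lambda(T-n\Delta)+\tilde A+n\Lambda q+\nu(q-\epsilon).
\]
The sensing constraint gives $\lambda(\E[T]-n\Delta)\le-n\Lambda\epsilon$, so \eqref{eq:q} yields $\E[F]\le K$. Since $|F|\le K(n+\nu)$, it follows that
\begin{equation}\label{eq:EF}
\E[F\mathbf 1_{\mathcal G}]\le K .
\end{equation}

\emph{Step 4: A pointwise bound.}
We claim that, on $\mathcal G$,
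\begin{equation}\label{eq:claim}
F\ge\eta\,\mathbf 1\{q\le1-1/n\}-\Omega-K\cR .
\end{equation}
Note that $\nu(q-\epsilon)\ge0$ whenever $q>1/2$. If $q>1-1/n$, then $F\ge\lambda T+\tilde A-\Lambda$, and \eqref{eq:claim} follows from \eqref{eq:Atilde}.

Now let $q\le1-1/n$. Put $\delta=\max\{q,e^{-L}\}$ and $\tau=Q^{-1}(\delta)$, so that $|\tau|\le\sqrt{2L}$. Since $q\le Q(\tau)$, Lemma~\ref{lem:tail} applied given $(W,Z^n)$ yields $G\ge\hat\sigma\tau-KL$. With \eqref{eq:Atilde}, this becomes
\begin{equation}\label{eq:margin}
\lambda(T-n\Delta)+\tilde A\ge\eta-\Psi+\hat\sigma\tau+\Gamma/2-KL .
\end{equation}
The right side is at least $\eta-K\sqrt{nL}$. If $q>1/2$, we conclude that $F\ge\eta-K\sqrt{nL}+n\Lambda/2\ge\eta$.

It remains to treat $q\le1/2$, where $\tau\ge0$. We show that
\begin{equation}\label{eq:margin2}
\lambda(T-n\Delta)+\tilde A\ge\eta-\Psi+\sigma\tau-K\cR .
\end{equation}
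Each of $|\tilde A|$, $\eta$ and $\sigma\tau$ is at most $K\sqrt{nL}$. So \eqref{eq:margin2} holds if $T-n\Delta$ exceeds a large constant multiple of $\sqrt{nL}$. Otherwise, using \eqref{eq:margin} for the lower bound, we have $|T-n\Delta|\le K\sqrt{nL}$. Lemma~\ref{lem:C}.2 and \eqref{eq:az2} then give
\[
\hat\sigma^2\ge\sigma^2-K\sqrt{n(L+\Gamma)} .
\]
In part (b), (R3) and the continuity of $V$ show that either $\sigma=0$ or $\sigma\ge\kappa\sqrt n$. Hence
\[
\tau(\sigma-\hat\sigma)\le K\sqrt{L(L+\Gamma)}\le\Gamma/2+KL .
\]
In part (a), Young's inequality with exponents $4$ and $4/3$ gives
\begin{align*}
\tau(\sigma-\hat\sigma)&\le KL^{1/2}n^{1/4}(L+\Gamma)^{1/4}\\
&\le(L+\Gamma)/2+Kn^{1/3}L^{2/3}.
\end{align*}
In both parts, \eqref{eq:margin2} now follows from \eqref{eq:margin}. Finally, $q\ge\delta-e^{-L}$, so \eqref{eq:margin2} and \eqref{eq:dual} give
\[
F\ge\eta-\Psi+\psi(\delta)+\nu(\delta-\epsilon)-K\cR\ge\eta-K\cR .
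\]
This proves \eqref{eq:claim}.

By \eqref{eq:q} and Markov's inequality, the event $\mathcal G\cap\{q\le1-1/n\}$ has probability at least $(1-\epsilon_0)/2$. Integrating \eqref{eq:claim} over $\mathcal G$ and using \eqref{eq:EF}, we obtain $\eta\le K\cR$. This completes the converse.

\subsection{Achievability}

The block is divided into stages of geometrically decreasing length. After each stage, the transmitter computes from the echo the conditional mean of the information density delivered so far. If this is below target, the next stage uses an input distribution that favors communication. If it is above target, the next stage favors sensing. The receiver does not know these choices and searches over all of them, which costs $O(L)$ nats. The full proof is in Appendix~\ref{app:ach}.

\section{Evaluating the Optimal Tradeoff}\label{sec:eval}

Theorem~\ref{thm:main} involves two optimizations besides \eqref{eq:CD}. One is a linear program and the other has a closed-form solution.

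\subsection{The Dispersion}

The value $C(\Delta)$ and the distribution $p_*$ can be computed by the Blahut-Arimoto type iteration of \cite{liu}, and $p_*$ determines $\bar v$. Let $h(x)$ be the entropy of $p_x$. Since $I(P)=H(p_P)-\ip Ph$, Lemma~\ref{lem:C}.1 shows that $\Pi(\Delta)$ is the set of input distributions satisfying
\begin{equation}\label{eq:LP}
p_P=p_*,\quad\ip Pc=\Delta,\quad\ip Ph=H(p_*)-C(\Delta).
\end{equation}
Thus \eqref{eq:V} is a linear program in $|\mathcal X|$ variables.

\subsection{The Back-Off}

In \eqref{eq:Psi}, $\delta$ is the error probability of the messages that are not given up. A larger $\delta$ requires a smaller margin against noise, but it allows fewer messages to be given up.

\begin{proposition}\label{prop:Psi}
If $V=0$, then $\Psi=0$. If $V>0$, then $\Psi=\sqrt{nV}\tau_n+n\Lambda Q(\tau_n)$, where
\[
\tau_n=\max\bigg\{Q^{-1}(\epsilon),\ \sqrt{\Big[\log\frac{n\Lambda^2}{2\pi V}\Big]^+}\bigg\}.
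\]
Let $\delta_0=\min\{\epsilon,n^{-1/2}\}$. Uniformly in $\Delta\in\cJ$, $\epsilon$ and $n\ge4$, both $\Psi$ and $\psi(\delta_0)$ equal
\[
\sqrt{nV\log\max\{n,\epsilon^{-2}\}}+O(\sqrt n).
\]
\end{proposition}

\begin{IEEEproof}
For $V=0$, let $\delta\to0$. For $V>0$, put $\delta=Q(\tau)$ with $\tau\ge\max\{0,Q^{-1}(\epsilon)\}$. The derivative of the objective is $\sqrt{nV}-n\Lambda e^{-\tau^2/2}/\sqrt{2\pi}$. It increases in $\tau$, so the minimizer is $\tau_n$.

For $\tau\ge0$ we have $e^{-(\tau+1)^2/2}/\sqrt{2\pi}\le Q(\tau)\le e^{-\tau^2/2}$. Hence $Q^{-1}(\delta)=\sqrt{2\log(1/\delta)}+O(1)$ on $(0,1/2]$. This gives the estimate for $\psi(\delta_0)$, and also the required lower bound on $\psi(\delta)$ for $\delta\le\delta_0$. Any other feasible $\delta$ has the form $e^t/\sqrt n$ with $t>0$, and then $\delta_0=n^{-1/2}$. For such $\delta$,
\[
\psi(\delta)\ge\sqrt{nV\log n}+\sqrt n\,(\Lambda e^t-K\sqrt t-K).
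\]
The last bracket is bounded below uniformly in $t$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

Two examples compare optimal codes with optimal open-loop codes. In both, the input is binary, $\mu=P_X(0)$, the distortion is Hamming, and $H_2$ is the binary entropy in nats. In both, $C$ is strictly concave on $[D_{\min},D_{\max}]$, and the formulas below show that every compact subinterval of $(D_{\min},D_{\max})$ is regular.

\subsection{Binary Channel with a Multiplicative State}

This channel is taken from \cite[Section V-A]{liu}. The state $S$ takes the values $0,1,2,3$ with probabilities $0.1,0.2,0.3,0.4$. The output and echo are $Y=Z=SX\bmod2$, and $S_T=\mathbf 1\{S=3\}$. Here $c(0)=0.4$ and $c(1)=0.2$, so the optimal input at $\Delta\in(D_{\min},D_{\max})$ has $\mu=5\Delta-1$.

\begin{proposition}
For this channel and $\Delta\in(D_{\min},D_{\max})$:
\begin{enumerate}
\item without CSIR, $V=0<V_{\rm ol}$;
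\item with $S_R=S$, we have $C=0.6H_2(\mu)$ and
\begin{align*}
V&=0.24\,\mu\log^2\mu,\\
V_{\rm ol}&=V+0.24(1-\mu)\log^2(1-\mu).
\end{align*}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Without CSIR, $U=Z$, so $v=0$. Also $\imath(1,1)>0>\imath(1,0)$, so $V_{\rm ol}>0$. With $S_R=S$, the information density is $-\log P_X(x)$ when $S$ is odd, which has probability $0.6$, and is zero otherwise. The echo reveals the parity of $S$ when $x=1$ and is constant when $x=0$. The formulas follow.
\end{IEEEproof}

At fixed $\epsilon$ and without CSIR, the best code therefore has $\log M^*=nC(\Delta)+O(\log n)$, while the best open-loop code loses order $\sqrt{n\log n}$. With perfect CSIR, the receiver sees state values that the echo does not reveal, and a loss of that order is unavoidable.

\subsection{Binary Symmetric Channel with a Noisy Echo}

Let $S=(S_1,S_T)$, with no CSIR, and let
\[
Y=X\oplus S_1,\qquad Z=(Y\oplus N_{\rm fb},\ XS_T).
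\]
Here $S_1$, $N_{\rm fb}$ and $S_T$ are independent Bernoulli variables with parameters $\zeta_1\in(0,1/2)$, $\zeta_2\in[0,1/2]$ and $1/2$. Then $c(1)=0$ and $c(0)=1/2$, so $D_{\max}=1/4$ and $\mu=2\Delta$.

For each $x$, the information density is an affine function of $S_1$, and it is not constant. The echo carries information about $S_1$ only through $S_1\oplus N_{\rm fb}$. Hence, with $\zeta=\zeta_1(1-\zeta_2)+\zeta_2(1-\zeta_1)$,
\[
\frac V{V_{\rm ol}}=\frac{\E\big[\Var[S_1|S_1\oplus N_{\rm fb}]\big]}{\Var[S_1]}=\frac{\zeta_2(1-\zeta_2)}{\zeta(1-\zeta)} .
\]
Every echo with $\zeta_2<1/2$ strictly improves the second-order term. For $\zeta_1=0.1$ and $\zeta_2=0.01$, the ratio is about $0.103$, so the leading back-off is about $32\%$ of its open-loop value.

\section{Conclusion}

For finite-alphabet point-to-point ISAC under an expected distortion constraint, we have determined the second-order term at every operating point in $(D_{\min},D_{\max})$. It is governed by the variance of the information density given the input and the echo. At regular operating points, the expansion is accurate to $O(\log(n/\epsilon))$. The coefficient of the logarithmic term, the term of order $\sqrt n$ at irregular points, and operating points outside $(D_{\min},D_{\max})$ are not settled here.

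\appendices
\section{Achievability Proof of Theorem~\ref{thm:main}}\label{app:ach}

We keep the conventions of Section~\ref{sec:main}. We first build a code with error probability at most $\delta$ and expected total cost below $n\Delta(1-\delta)$. We then add messages that are given up.

\emph{Parameters}:
In part (a), let $\delta=\delta_0$ and $\beta=0$. In part (b), choose $\delta\in[e^{-L},\min\{\epsilon,1/2\}]$ with $\psi(\delta)\le\Psi+K$, and let $\beta=n\Lambda\delta$. Such a $\delta$ exists because raising a smaller value to $e^{-L}$ increases $\psi$ by at most $\Lambda$. In both parts, $\delta\ge e^{-L}$, $0\le\beta\le K\sqrt{nL}$, and
\begin{equation}\label{eq:par}
\sigma Q^{-1}(\delta)+\beta\le\Psi+K\cR,\qquad n\Delta\delta\le\beta/\lambda+K\cR .
\end{equation}

\emph{Input distributions}:
Let $P_0\in\Pi(\Delta)$ attain \eqref{eq:V}. We construct distributions $P_\theta$, $|\theta|\le\kappa_2$, such that
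\begin{equation}\label{eq:family}
\|P_\theta-P_0\|_1\le K|\theta|,\qquad I(P_\theta)\ge C+\theta-K\theta^2 .
\end{equation}
In part (a), let $P_\infty$ achieve $C(\infty)$ and put
\[
P_\theta=P_0+\frac{\max\{\theta,0\}}{C(\infty)-C}\,(P_\infty-P_0).
\]
Then \eqref{eq:family} follows from the concavity of $I$.

In part (b), (R1) gives $|c(x)-\Delta|\ge\kappa$ for all $x$. Since $\ip{P_0}c=\Delta$, there are letters $x_+$ and $x_-$, each of $P_0$-probability at least $\kappa$, with $c(x_-)<\Delta<c(x_+)$. Obtain $P_\theta$ from $P_0$ by moving the signed mass $\theta/[\lambda(c(x_+)-c(x_-))]$ from $x_-$ to $x_+$. For small $\kappa_2$, $P_\theta$ has the same support as $P_0$, and
\begin{equation}\label{eq:lincost}
\ip{P_\theta}c=\Delta+\theta/\lambda .
\end{equation}
As $\ell=0$ on this support, $I(P_\theta)=C+\theta-\KL(p_{P_\theta}\|p_*)$. The last term is at most $K\theta^2$ because $p_*\ge\kappa$. This gives \eqref{eq:family}.

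In both parts, define
\begin{align*}
\imath_\theta(x,u)&=\log\frac{p_x(u)}{p_{P_\theta}(u)},\\
a_\theta(x,z)&=\E[\imath_\theta(x,U)|X=x,Z=z].
\end{align*}
For small $\kappa_2$, we have $|\imath_\theta-\imath|\le K|\theta|$ whenever $p_x(u)>0$.

\emph{Stages}:
Two large constants $K_1$ and $K_2$ will be chosen below, in this order. Only the first $N=n-\lceil K_2\cR\rceil\ge n/2$ channel uses carry information. The others carry a letter $x_0$ with $c(x_0)=0$.

Let $N_k=\lfloor2^{-k}N\rfloor$, and let $m$ be the largest integer with $N_{m-1}\ge K_1L/\kappa_2^2$. The stage lengths are $n_k=N_{k-1}-N_k$ for $1\le k<m$, and $n_m=N_{m-1}$. They sum to $N$ and satisfy
\begin{gather*}
n_1\ge n/4,\qquad n_k\le3n_{k+1},\qquad m\le1+\log_2n,\\
K_1L/\kappa_2^2\le n_k\le2^{1-k}n,\qquad n_m\le3K_1L/\kappa_2^2 .
\end{gather*}
Let $\mathcal K=\{(j_1,\dots,j_m)\in\mathbb Z^m:\sum_kj_k^2\le K_1L\}$. Then
\begin{equation}\label{eq:count}
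|\mathcal K|\le e^{K_1L}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^m\le e^{KL}.
\end{equation}

The scheme, with $M_0$ messages and threshold $\gamma$, is as follows.
\begin{itemize}
\item \emph{Codebook generation}: For each message $w$, stage $k$ and integer $j$ with $j^2\le K_1L$, draw a word $\mathbf x(w,k,j)$ of length $n_k$. Its letters are i.i.d. according to $P_{j/\sqrt{n_k}}$, and all words are independent. Note that $|j|/\sqrt{n_k}\le\kappa_2$.

\item \emph{Encoding}: The encoder keeps a balance, starting from $b_0=\beta$. Before stage $k$, it proposes an integer $j_k$ nearest to $-b_{k-1}/\sqrt{n_k}$. If this would make $\sum_{l\le k}j_l^2>K_1L$, an \emph{overflow} occurs, and $j_k$ and all later indices are set to zero. The encoder puts $\theta_k=j_k/\sqrt{n_k}$ and sends $\mathbf x(W,k,j_k)$. From the echo it then computes
\begin{align*}
\xi_k&=\sum_{i\in\text{stage }k}\big(a_{\theta_k}(X_i,Z_i)-I(P_{\theta_k})\big),\\
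b_k&=b_{k-1}+n_k\theta_k+\xi_k .
\end{align*}

\item \emph{Decoding}: For a message $w$ and $\mathbf j\in\mathcal K$, the \emph{score} is
\[
\sum_k\sum_{i\in\text{stage }k}\imath_{j_k/\sqrt{n_k}}\big(x_i(w,k,j_k),U_i\big).
\]
The decoder outputs a message whose score is at least $\gamma$ for some $\mathbf j\in\mathcal K$. If there is none, it outputs an arbitrary message.

\item \emph{Estimation}: The transmitter uses the optimal estimator of Lemma~\ref{lem:est}.
\end{itemize}

Until a codebook is selected, all probabilities include the random codebook.

\emph{Analysis of the balance}:
The index $j_k$ depends only on earlier stages. Given the message and those stages, the triples $(X_i,U_i,Z_i)$ of stage $k$ are therefore i.i.d. with law $P_{\theta_k}(x)p(u,z|x)$. So $\xi_k$ has conditional mean zero. By Hoeffding's inequality, $\exp(\kappa\xi_k^2/n_k)$ has conditional mean at most $2$. Since $m\le KL$, Markov's inequality gives
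\begin{equation}\label{eq:xi}
\sum_k\xi_k^2/n_k\le KL
\end{equation}
with probability at least $1-e^{-3L}$.

Before an overflow, $|b_k|\le|\xi_k|+\sqrt{n_k}/2$. Hence the indices used, and also the proposal that causes an overflow, satisfy
\begin{equation}\label{eq:j}
|j_1|\le1+\frac{2\beta}{\sqrt n},\qquad|j_{k+1}|\le2+\frac{2|\xi_k|}{\sqrt{n_k}} .
\end{equation}
The constants in \eqref{eq:xi} and \eqref{eq:j} do not depend on $K_1$ or $K_2$. Fix $K_1$ so large that these two bounds exclude an overflow. On the event \eqref{eq:xi}, we then have $|b_m|\le K\sqrt{n_mL}\le KL$. Since $|b_m|\le Kn$ always, also $\E|b_m|\le KL$.

\emph{Analysis of the probability of decoding error}:
The score of the transmitted pair is $\sum_k(n_kI(P_{\theta_k})+\xi_k)+B$, where now
\[
B=\sum_k\sum_{i\in\text{stage }k}\big(\imath_{\theta_k}(X_i,U_i)-a_{\theta_k}(X_i,Z_i)\big).
\]
We have $\sum_k(n_k\theta_k+\xi_k)=b_m-\beta$ and $\sum_kn_k\theta_k^2\le K_1L$. By \eqref{eq:family}, on the event \eqref{eq:xi} the score is therefore at least
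\begin{equation}\label{eq:score}
NC-\beta-KL+B .
\end{equation}

Given the codebook, $W$ and $Z^n$, the terms of $B$ are independent, bounded and of mean zero. Let $\hat\sigma^2$ be their total variance. Since $|\imath_\theta-\imath|\le K|\theta|$, Minkowski's inequality gives
\[
\hat\sigma\le\Big(\sum_{i\le N}v(X_i,Z_i)\Big)^{1/2}+K\sqrt L .
\]
Moreover, $\ip{P_\theta}{\bar v}\le V+K|\theta|$ and $\sum_kn_k|\theta_k|\le K\sqrt{nL}$. By Azuma's inequality, with probability at least $1-e^{-3L}$,
\[
\sum_{i\le N}v(X_i,Z_i)\le\sigma^2+K\sqrt{nL}.
\]
On this event, $\hat\sigma\le\sigma+K(nL)^{1/4}$ in part (a). In part (b), $\hat\sigma\le\sigma+K\sqrt L$. Indeed, either $V\ge\kappa$, or $V=0$ and $v(X_i,Z_i)=0$ almost surely, because all inputs lie in the support of $P_0$.

Let $\tau=Q^{-1}(\delta(1-1/n))$. Then $0\le\tau\le K\sqrt L$. Also $\tau\le Q^{-1}(\delta)+K/n$, because $-Q'\ge\kappa Q$ on $[0,\infty)$. Using $n^{1/4}L^{3/4}\le n^{1/3}L^{2/3}$ in part (a), we get $\hat\sigma\tau\le\sigma Q^{-1}(\delta)+K\cR$ in both parts. Choose
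\[
\gamma=NC-\beta-\sigma Q^{-1}(\delta)-K\cR
\]
with $K$ large. By \eqref{eq:score} and Lemma~\ref{lem:tail}, the transmitted pair misses the threshold with probability at most $\delta(1-1/n)+2e^{-3L}$.

The words of any other message are independent of $U^n$. For each $\mathbf j\in\mathcal K$, the exponential of their score has mean one given $U^n$. Thus some wrong message reaches the threshold with probability at most $M_0|\mathcal K|e^{-\gamma}$. We make this at most $e^{-4L}$ by taking
\[
M_0=\lfloor e^{\gamma-4L}/|\mathcal K|\rfloor .
\]

\emph{Analysis of expected distortion}:
We have $\E[T]=\sum_kn_k\E\ip{P_{\theta_k}}c$. In part (b), \eqref{eq:lincost} and $\E[\xi_k]=0$ give
\[
\E[T]=N\Delta+\frac{\E[b_m]-\beta}\lambda\le N\Delta-\frac\beta\lambda+KL .
\]
In part (a), $\beta=0$, and \eqref{eq:j} gives $\E|j_k|\le K$. Hence
\[
\E[T]\le N\Delta+K\sum_k\sqrt{n_k}\,\E|j_k|\le N\Delta+K\sqrt n .
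\]
The constants here do not depend on $K_2$. By \eqref{eq:par}, we can fix $K_2$ so large that $\E[T]\le n\Delta(1-\delta)-2$ in both parts. With this choice, \eqref{eq:par} and \eqref{eq:count} give
\begin{equation}\label{eq:M0}
\log M_0\ge nC-\Psi-K\cR\ge10L .
\end{equation}

\emph{Selection of a codebook}:
The miss probability and the expected cost of a message depend only on the words of that message. These quantities are i.i.d. over the messages and are bounded by $1$ and $Kn$. By Chebyshev's inequality and \eqref{eq:M0}, with probability at least $1-Ke^{-4L}$, their averages are within $e^{-3L}$ and $1$ of their respective means. By Markov's inequality, with probability at least $1-e^{-L}$, the codebook lets a wrong message reach the threshold with probability at most $e^{-3L}$.

Some codebook has all three properties. Since $\delta/n\ge e^{-2L}\ge4e^{-3L}$, its error probability is at most $\delta$. Its expected cost is at most $n\Delta(1-\delta)-1$.

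\emph{Messages that are given up}:
Following \cite{ycdp,tft}, enlarge the message set to
\[
M=\Big\lfloor M_0\frac{1-\delta}{1-\epsilon}\Big\rfloor\ge M_0
\]
messages, and send only $x_0$ for each new message. Decoding is correct with probability at least $(1-\delta)M_0/M\ge1-\epsilon$. The expected cost is at most
\[
\frac{1-\epsilon}{1-\delta}\Big(1+\frac1{M_0}\Big)\big(n\Delta(1-\delta)-1\big)\le n\Delta(1-\epsilon)=nD,
\]
because $M_0\ge n\Delta$. This is an $(n,M,\epsilon,D)$ code, and \eqref{eq:M0} gives the lower bound in \eqref{eq:goal}.

\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:C}}

1) The function $C$ is concave and continuous, and it is strictly increasing on $[D_{\min},D_{\max}]$. This gives the bounds on $C(\Delta)$, $\lambda$ and $\Lambda$, and shows that the constraint in \eqref{eq:CD} is tight. The optimal output distribution is unique because entropy is strictly concave.

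Every $P\in\Pi(\Delta)$ maximizes $I(P)-\lambda\ip Pc$ over all input distributions. The Kuhn-Tucker conditions for this problem state that $\ell\ge0$, with equality on the support of $P$. In particular, $\KL(p_x\|p_*)\le K$ for every $x$. Since each $u$ has $p_x(u)>0$ for some $x$, it follows that $p_*(u)\ge\kappa$.

2) We use Hoffman's bound \cite{hoffman} in the following form. For a fixed matrix $\mathbf A$ there is a constant $K$ with this property: whenever $\mathbf AP'=\mathbf b$ has a solution in the probability simplex, every $P$ in the simplex is within distance $K\|\mathbf AP-\mathbf b\|_1$ of such a solution.

The matrix of the system \eqref{eq:LP} does not depend on $\Delta$. By the definition of $\ell$, the residual of its last equation is
\begin{align*}
\ip Ph-H(p_*)+C(\Delta)={}&\ip P\ell-\lambda(\ip Pc-\Delta)\\
&-\ip{p_P-p_*}{\log p_*}.
\end{align*}
Since $\ell$ and $\log p_*$ are bounded, $P$ is within distance $K(\sqrt{\rho(P)}+|\ip Pc-\Delta|)$ of $\Pi(\Delta)$. The stated inequality follows because $\bar v$ is bounded.

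A limit of maximizers of \eqref{eq:CD} is a maximizer, so $p_*$ is continuous in $\Delta$. Hence $\bar v$ and the right sides of \eqref{eq:LP} are continuous. By Hoffman's bound, $\Pi(\Delta)$ is continuous in the Hausdorff metric. Thus $V$ is continuous.

3) Take $D_{\min}=0$. Since $\KL(p_P\|p_*)\le K\|p_P-p_*\|_1^2$,
\begin{align*}
K\rho(P)&\ge\ip P\ell+\KL(p_P\|p_*)\\
&=C(\Delta)+\lambda(\ip Pc-\Delta)-I(P)\\
&\ge[C(\Delta)-\lambda\Delta]-C(\ip Pc).
\end{align*}
The bracket equals $\max_{D\ge0}[C(D)-\lambda D]$, so it is nondecreasing in $\Delta$. At $\Delta=\min\cJ$ it is strictly larger than $C(0)$. Otherwise one supporting line would touch $C$ at both $0$ and $\min\cJ$, contrary to (R2). The claim follows from the continuity of $C$ at $0$.

\subsection{Proof of Lemma~\ref{lem:est}}

The joint distribution of $(W,U^n,S_T^n,Z^n)$ is
\[
\frac1M\prod_iP_{US_TZ|X}\big(u_i,s_{T,i},z_i\,|\,f_i(w,z^{i-1})\big).
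\]
For fixed $(w,z^n)$, this is a product over $i$, which proves the first statement. An estimator is a function of $(W,Z^n)$, so its conditional distortion at time $i$ is at least $\min_{\hat s}\E[d(S_{T,i},\hat s)|X_i,Z_i]$. The symbolwise estimator of \cite{kck,liu} attains this value, whose mean is $\E[c(X_i)]$.

\subsection{Proof of Lemma~\ref{lem:tail}}

By scaling, let $b=1$. Replacing $B$ by $-B$ exchanges the two inequalities and the sign of $\tau$, so we may assume $\tau\ge0$.

We use the Cram\'er-type estimate for bounded summands \cite{feller}; see also \cite[(24) and (25)]{fgl}. There is an absolute constant $K_3$ such that
\begin{equation}\label{eq:cramer}
\bigg|\log\frac{\Pr[B<-\hat\sigma y]}{Q(y)}\bigg|\le\frac{K_3(2+y)^3}{\hat\sigma}
\end{equation}
whenever $y\ge0$ and $\hat\sigma\ge K_3(2+y)$. By the Berry-Esseen theorem, after enlarging $K_3$, this also holds for $-1\le y\le0$. In addition, $-(\log Q)'(y)\ge\kappa(2+y)$ for $y\ge-1$.

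Let $t=K_4(1+\tau^2)$, and suppose first that $\hat\sigma\ge K_5(1+\tau)$, where $K_5\ge\max\{2K_4,3K_3\}$. Then $t/\hat\sigma\le(1+\tau)/2$, and \eqref{eq:cramer} applies at $y=\tau\pm t/\hat\sigma$. Moving from $\tau$ to either of these points changes $\log Q$ by at least $\kappa K_4(1+\tau)^3/\hat\sigma$. For large $K_4$, this exceeds the right side of \eqref{eq:cramer}. Hence
\[
\Pr[B<-\hat\sigma\tau-t]<Q(\tau)<\Pr[B<-\hat\sigma\tau+t],
\]
and the lemma holds in this case with any $K>K_4$.

Now suppose that $\hat\sigma<K_5(1+\tau)$. For large $K$, the number $t=K(1+\tau^2)$ exceeds both $\hat\sigma^2$ and $\hat\sigma(\tau+2)+1$. Chebyshev's inequality gives $\Pr[B<-\hat\sigma\tau+t]\ge3/4>Q(\tau)$. Bernstein's inequality gives
\[
\Pr[B\le-t]\le e^{-3t/8}<e^{-2(1+\tau^2)}\le Q(\tau),
\]
which completes the proof.

\begin{thebibliography}{99}

\bibitem{kck}
M.~Kobayashi, G.~Caire, and G.~Kramer, ``Joint state sensing and communication: Optimal tradeoff for a memoryless case,'' in \emph{Proc. IEEE ISIT}, 2018, pp. 111--115.

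\bibitem{liu}
Y.~Liu, M.~Li, A.~Liu, J.~Lu, and T.~X. Han, ``Information-theoretic limits of integrated sensing and communication with correlated sensing and channel states for vehicular networks,'' arXiv:2110.12683, 2021.

\bibitem{akwc}
M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, pp. 1124--1146, 2024.

\bibitem{chen}
Y.~Chen, T.~Oechtering, M.~Skoglund, and Y.~Luo, ``On general capacity-distortion formulas of integrated sensing and communication,'' arXiv:2310.11080, 2023.

\bibitem{aws}
M.~Ahmadipour, M.~Wigger, and S.~Shamai, ``Strong converses for memoryless bi-static ISAC,'' arXiv:2303.06636, 2023.

\bibitem{nwsp}
H.~Nikbakht, M.~Wigger, S.~Shamai, and H.~V. Poor, ``Integrated sensing and communication in the finite blocklength regime,'' arXiv:2401.15752, 2024.

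\bibitem{ycdp}
W.~Yang, G.~Caire, G.~Durisi, and Y.~Polyanskiy, ``Optimum power control at finite blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1406.5422.

\bibitem{tft}
L.~V. Truong, S.~L. Fong, and V.~Y.~F. Tan, ``On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017, arXiv:1512.05088.

\bibitem{ppv11}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp. 4903--4925, 2011.

\bibitem{wsa}
A.~B. Wagner, N.~V. Shende, and Y.~Altu\u{g}, ``A new method for employing feedback to improve coding performance,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1908.11428.

\bibitem{mw1}
A.~Mahmood and A.~B. Wagner, ``Channel coding with mean and variance cost constraints,'' arXiv:2401.16417, 2024.

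\bibitem{mw2}
A.~Mahmood and A.~B. Wagner, ``Improved channel coding performance through cost variability,'' arXiv:2407.05260, 2024.

\bibitem{ppv10}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp. 2307--2359, 2010.

\bibitem{hayashi}
M.~Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp. 4947--4966, 2009.

\bibitem{hoffman}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp. 263--265, 1952.

\bibitem{feller}
W.~Feller, ``Generalization of a probability limit theorem of Cram\'er,'' \emph{Trans. Amer. Math. Soc.}, vol.~54, pp. 361--372, 1943.

\bibitem{fgl}
X.~Fan, I.~Grama, and Q.~Liu, ``Sharp large deviation probabilities for sums of independent bounded random variables,'' arXiv:1206.2501, 2012.

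\end{thebibliography}
\end{document}
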